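# One private random bit separates channel from unitary Born machines at every constant depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow quantum Born machine becomes more expressive when distant qubits receive Pauli operations controlled by a shared random bit. The known proof detects long-range covariance, which independent local randomness cannot create. Here we show that a scalable separation does not require sharing. We construct one-dimensional circuits of constant depth containing a single random Pauli operation on a single qubit. As the system grows, their output distributions stay at total variation distance at least $1/4-o(1)$ from those of all unitary circuits of any fixed depth. The constant $1/4$ is optimal. More generally, the worst-case fidelity that constant-depth unitary models can reach is exactly $(8/9)^k$ against $k$ private random bits, compared with $2^{-k}$ against $k$ shared bits. We also treat linearly many private bits with endpoint Pauli correction. For an explicit distribution on $N$ bits, the unitary depth needed to reach error $\varepsilon$ is then $\Theta(\min\{N,\log(N/\varepsilon)\})$.

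## I. Introduction

A quantum circuit Born machine generates data by measuring every qubit at the end of a parametrized circuit. Randomly applied Pauli operations turn it into a channel model at no cost in depth. Such operations arise as byproducts in measurement-based quantum computation (MBQC), and they are known to increase the expressivity of small models [2, 3].

Majumder, Krumm, Poulsen Nautrup and Briegel [1] recently proved a separation for arbitrarily large systems. One shared bit controls Pauli operations on two distant qubits and makes their outputs covary. This certifies a total variation gap of up to $1/6$ until the two light cones meet. They also show that the covariance vanishes when the Pauli operations are independent, so their method leaves that case undecided. Yet independent byproducts are the ones that MBQC supplies without coordination. We therefore ask:

*If each random bit acts on only one qubit, can a unitary model remove the randomness at a constant cost in depth?*

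One might expect so, especially for a single bit. The two branches then differ only in a bounded region, while the unitary model may use any constant depth and any phases for its amplitudes.

In this work, we show that the answer is no, already for one bit, and we determine the optimal size of the gap. Our circuit teleports two qubits along a chain, occasionally rotating or exchanging them. At the far end it measures both and uses the random bit to erase the second result. A shallow unitary competitor turns out to have only two options. It can transport neither qubit, and miss the first result. Or it can transport both, and then its measurements necessarily reveal something about the second. Each option costs at least $1/4$ in total variation.

Section II defines the models. Section III states the results and describes the separating distributions. Section IV concludes, and Sec. V discusses related work. The proofs are in Appendices A–C.

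## II. Methods

### A. Unitary brickwall model

We use the architecture of Ref. [1]. There are $N$ qubits on an open chain. A layer consists of arbitrary two-qubit gates on the even bonds followed by arbitrary gates on the odd bonds. The depth $D\ge1$ is the number of layers.

The input is $|0\rangle^{\otimes N}$. Any pure product input is equivalent, whereas a mixed input would already contain private randomness. All qubits are measured in the computational basis. We write $\mathcal P_{\rm unit}(D)$ for the resulting family of distributions.

### B. Channel model with private randomness

Let $s_1,\dots,s_k$ be independent bits of arbitrary bias, which we call *coins*. Coin $i$ decides whether a fixed Pauli string is applied between two given layers. The coin is *private* if its string is $X$ or $Z$ on one qubit. A *shared* coin may control any string. We write $\mathcal P_{\rm priv}(d,k)$ for the output distributions at depth $d$ with $k$ private coins.

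Ref. [1] also considers *endpoint correction*, in which every applied string is applied once more just before the measurement. We denote the corresponding family by $\widetilde{\mathcal P}_{\rm priv}(d,k)$.

### C. Distances

We use total variation distance, overlap and fidelity:
$$
\mathrm{TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\},\qquad B(P,Q)=\sum_x\sqrt{P(x)Q(x)},\qquad F=B^2 .
$$
They satisfy $1-B\le \mathrm{TV}\le\sqrt{1-F}$. Fidelity is multiplicative on product distributions and cannot decrease under marginalization.

## III. Results

### A. Analytical results

For comparison, we first record the exact value of shared coins.

**Observation 1 (shared coins).** *Every model with $k$ shared coins has fidelity at least $2^{-k}$ with a unitary model of the same depth. No fixed unitary depth guarantees more for all $N$.*

Indeed, the most likely branch $Q$ satisfies $P\ge2^{-k}Q$. Conversely, let each of $k$ fair coins flip two qubits, with all $2k$ qubits far apart. A shallow unitary model makes these bits independent, so by Cauchy–Schwarz each pair has fidelity at most $1/2$.

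**Theorem 2 (*Informal*: the value of a private coin).** *Every constant-depth model with $k$ private coins has fidelity at least $(8/9)^k$ with a unitary model whose depth is independent of $N$. For some constant-depth models, no fixed unitary depth does better as $N\to\infty$. For one private coin, the corresponding optimal total variation gap is $1/4$.*

The formal statement is Theorem 8 in Appendix B. It holds with and without endpoint correction. In worst-case fidelity, one shared coin is thus worth $\log2/\log(9/8)\approx5.9$ private coins. The asymptotic total variation gap is at least $1-(8/9)^{k/2}$, which tends to one with $k$.

The separation in Theorem 2 is proved by compactness and gives no explicit growth rate for the required depth. With many coins and endpoint correction, we obtain the exact order of growth for a second example.

**Theorem 3 (depth cost of many private coins).** *There is a constant $d_1$ and, for each $n\ge3$, a distribution $\widetilde P_n\in\widetilde{\mathcal P}_{\rm priv}(d_1,n-1)$ on $N=3n$ bits with the following properties.*

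*(a) Every unitary model with the same support as $\widetilde P_n$ has depth $D>(N-6)/4$.*

*(b) For $0\le\varepsilon\le1/2$, the least depth of a unitary model within total variation distance $\varepsilon$ of $\widetilde P_n$ is $\Theta(\min\{N,\log(N/\varepsilon)\})$.*

For exact representation, private coins therefore give the depth bound $N/4-O(1)$ that Ref. [1] obtained from a shared coin.

**Remark.** Part (a) needs endpoint correction. Without it, replace each nondeterministic operation $P_i^{s_i}$ by $e^{i\theta_iP_i}$. Up to a common factor, each amplitude is a multilinear polynomial in the variables $i\tan\theta_i$, whose coefficients are the branch amplitudes. Generic angles therefore reproduce the support.

### B. Class of distributions

Let $G=(SU(2)\times SU(2))\rtimes\mathbb Z_2$, where the generator $S$ of $\mathbb Z_2$ exchanges the two factors. The group acts on two qubits through $u_1\otimes u_2$ and SWAP.

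For $y\in\{0,1\}^4$, let $K_y$ run through the Pauli pairs $\{\mathbb I,iX,iY,iZ\}^2\subset G$. For $z\in\{0,1\}^3$, let $W_z$ run through the list
$$
1,\ 1,\ 1,\ 1,\ 1,\ S,\ (e^{iX},\mathbb I),\ (e^{iZ},\mathbb I).
$$
For $x=(y,z)\in\Omega:=\{0,1\}^7$, put $g(x)=K_yW_z$.

**Definition 4 (two-wire distribution).** For $g\in G$ and $b\in\{0,1\}^2$, let $p(g,b)=2\|(\langle b_1|\otimes\mathbb I)\,g|00\rangle\|^2$. On $N=7m+2$ bits, define
$$
P_m(\mathbf x,b)=2^{-N}p_m(\mathbf x,b),\qquad p_m(\mathbf x,b)=p\big(g(x_m)\cdots g(x_1),b\big).
$$

Gate teleportation [4] generates $P_m$ at constant depth. Take $m$ cells, each with two incoming, three control and two outgoing qubits, followed by two final incoming qubits.

1. Prepare the controls in $|+\rangle$. Join the outgoing qubits of each cell to the next incoming qubits by two Bell pairs.
2. In every cell, apply $W_z$ to the incoming qubits, conditioned on the control value $z$. Then rotate the Bell bases of the two incoming–outgoing pairs into the computational basis.
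3. Apply $R_y(-\pi/2)Z^sR_y(\pi/2)$ to the last qubit, where $s$ is a fair coin.

Steps 1 and 2 each act on disjoint intervals of bounded length, so the total depth is an absolute constant $d_0$. After step 2, the outcome $\mathbf x$ leaves the last two qubits in the vector $2^{-7m/2}g(x_m)\cdots g(x_1)|00\rangle$, up to a phase. Step 3 flips the last bit with probability $1/2$. Endpoint correction adds only a final $Z^s$, which changes no outcome. Hence $P_m\in\mathcal P_{\rm priv}(d_0,1)\cap\widetilde{\mathcal P}_{\rm priv}(d_0,1)$.

**Definition 5 (alternating distribution).** Let $s_1,\dots,s_{n-1}$ be fair coins and $s_0=s_n=0$. Then $\widetilde P_n$ is the law of the symbols $x_i=s_i-s_{i-1}\in\{0,+,-\}$, $1\le i\le n$, encoded as $000$, $001$ and $010$.

To generate it, call the first qubit of each three-qubit cell its work qubit. Coin $i$ applies $X$ to work qubit $i$. A constant-depth reversible circuit writes $x_i$ on the other two qubits of cell $i$. Endpoint correction then resets the work qubits. The support consists of the strings whose nonzero symbols, if any, read $+,-,\dots,+,-$.

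## IV. Conclusion

Private randomness separates channel models from unitary models at every constant depth, although it creates no correlations between distant regions. In the worst case, each private coin lowers the attainable fidelity by exactly the factor $8/9$. With endpoint correction, many private coins can save linear depth in exact sampling.

Two questions remain open. One is the rate at which the unitary depth must grow to beat error $1/4$ on $P_m$. The other is whether private coins on a chain can force polynomial depth at constant error, as a shared coin does.

## V. Related work

The closest results are Refs. [1–3]. Refs. [2, 3] show that independent byproducts, and even a single one, enlarge a specific small MBQC ansatz. Ref. [1] treats all system sizes and arbitrary gates, but requires a shared coin. Theorem 2 uses the weaker resource and gives optimal constants. Its range of competitor depths is smaller than the linear range of Ref. [1].

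Glasser et al. [5] compare Born machines with hidden Markov models and locally purified states through bond dimension. Bond dimension alone cannot detect our separations, because both targets are Born distributions of matrix product states of bounded bond dimension. For $P_m$, let $G$ act on $\mathbb C^2\oplus\mathbb C^2$ and read out the first summand. For $\widetilde P_n$, use $s_i$ as the bond index. Kurkin et al. [6] study what hidden qubits add to IQP models, where the gates rather than the depth are restricted.

Malz et al. [7] prove logarithmic depth bounds for preparing a given normal matrix product state. Our lower bounds hold for every state with the prescribed probabilities, whatever its phases. The alternation in Definition 5 is the hidden antiferromagnetic order of spin-1 chains [8].

Several tools are borrowed. Reading matrix product tensors as operations on a wire is the correlation-space picture of Ref. [9]. The compact group in Appendix B is akin to the unitary dynamics on dark subspaces of quantum trajectories [10], although we assume no translation invariance. The random superpositions in our upper bound follow the construction of the Scrooge ensemble [11].

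# Supplementary Materials

## Appendix A: Background and definitions

**Lemma 6 (shallow states).** *Let $\psi$ be prepared at depth $D$. Let $\mathcal R_j$ be the support of its reduced state on the qubits $>j$, with $\mathcal R_0=\mathbb C\psi$ and $\mathcal R_N=\mathbb C$.*

*(i) Regions at mutual distances greater than $4D$ are in a product state.*

*(ii) We have $\dim\mathcal R_j\le4^D$. For a string $y$ on the interval $(i,j]$, contraction with $\langle y|$ defines a map $A(y):\mathcal R_i\to\mathcal R_j$, and $\sum_yA(y)^\dagger A(y)=\mathbb I$.*

*(iii) If $j-i\ge4D$, then $\sum_yA(y)\otimes\overline{A(y)}$ has rank one.*

*Proof.* Backward light cones have radius at most $2D$, which gives (i).

At most $D$ gates cross a cut, each of operator Schmidt rank at most four. The space $\mathcal R_i$ is spanned by the contractions of $\psi$ with strings on the first $i$ qubits. These facts give (ii).

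For (iii), the map $\Phi(O)=\sum_yA(y)OA(y)^\dagger$ is the partial trace over $(i,j]$. Take a Schmidt decomposition $\psi=\sum_ac_a|a\rangle|e_a\rangle$ at cut $i$, with $c_a>0$. The state outside the interval is $\sum_{a,a'}c_ac_{a'}|a\rangle\langle a'|\otimes\Phi(|e_a\rangle\langle e_{a'}|)$. By (i) it equals $\sum_ac_a^2|a\rangle\langle a|\otimes\rho$ for a state $\rho$. Thus $\Phi(O)=\mathrm{Tr}(O)\rho$. ∎

Throughout, $\xi$ is uniform on $[0,2]$, and $\Theta(p,q)$ denotes either $\sqrt{pq}$ or $\min\{p,q\}$. Both functions are symmetric, nondecreasing and jointly concave. The constant $c_\Theta:=\mathbb E\,\Theta(1,\xi)$ equals $\sqrt{8/9}$ and $3/4$, respectively.

**Lemma 7 (fluctuations of one amplitude).** *Let $u$ be uniform on the unit sphere of $\mathbb R^4$, and let $L:\mathbb R^4\to\mathbb C$ be real-linear. Put $q=\mathbb E|Lu|^2$. Then $\mathbb E\,\Theta(p,|Lu|^2)\le\mathbb E\,\Theta(p,q\xi)$ for every $p\ge0$.*

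*Proof.* The form $|Lu|^2$ has rank at most two. In suitable orthonormal coordinates it equals $au_1^2+a'u_2^2$, with $a+a'=4q$. Exchanging $u_1$ and $u_2$ preserves the law of $u$. By concavity, replacing the form by its symmetrization $2q(u_1^2+u_2^2)$ cannot decrease the expectation. Finally, $2(u_1^2+u_2^2)$ is distributed as $\xi$. ∎

We use two published theorems. The convolution $\mu*\mu'$ is the law of the product of independent samples, in that order.

*Convergence to Haar measure* [12]. If the support of a probability measure $\nu$ on a compact metrizable group contains the identity and generates a dense subgroup, then $\nu^{*n}$ converges weakly to Haar measure.

*Idempotent measures* [13, 14]. Let $\mu=\mu*\mu$ be a Borel probability measure on a locally compact, second countable Hausdorff topological semigroup. Its support $\Sigma$ is a subsemigroup containing an idempotent $e$ such that $H=e\Sigma e$ is a compact group. Moreover, $\mu=\mu_1*\omega*\mu_2$, where $\omega$ is Haar measure on $H$ and $\mu_1,\mu_2$ are probability measures on $\Sigma$.

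## Appendix B: Proof of Theorem 2

Let $P_m^{(k)}$ consist of $k$ independent copies of $P_m$, separated by gaps of $m$ qubits that stay in $|0\rangle$. It belongs to both $\mathcal P_{\rm priv}(d_0,k)$ and $\widetilde{\mathcal P}_{\rm priv}(d_0,k)$.

**Theorem 8 (*Formal*: the value of a private coin).**

*(a) For all $d,k\ge1$ there is a depth $D=2^{O(kd)}$ with the following property. For every $N$ and every $P\in\mathcal P_{\rm priv}(d,k)\cup\widetilde{\mathcal P}_{\rm priv}(d,k)$, some $Q\in\mathcal P_{\rm unit}(D)$ has $F(P,Q)\ge(8/9)^k$. If $k=1$, some $Q\in\mathcal P_{\rm unit}(D)$ has $\mathrm{TV}(P,Q)\le1/4$.*

*(b) For all fixed $D$ and $k$,*
$$
\limsup_{m\to\infty}\ \sup_{Q\in\mathcal P_{\rm unit}(D)}F(P_m^{(k)},Q)\le\Big(\frac89\Big)^k,\qquad
\liminf_{m\to\infty}\ \inf_{Q\in\mathcal P_{\rm unit}(D)}\mathrm{TV}(P_m,Q)\ge\frac14 .
$$

### 1. Proof of part (a)

Let $\psi^{(\mathbf s)}$ be the output state of branch $\mathbf s$. Choose independent, uniformly random unit vectors $v_1,\dots,v_k\in\mathbb C^2$, and set
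$$
\psi_v=2^{k/2}\sum_{\mathbf s}v_1(s_1)\cdots v_k(s_k)\sqrt{\Pr(\mathbf s)}\;\psi^{(\mathbf s)}.
$$
Then $\mathbb E|\psi_v(x)|^2=P(x)$ and $\mathbb E\|\psi_v\|^2=1$. For $\psi_v\ne0$, let $Q_v$ be the Born distribution of $\psi_v/\|\psi_v\|$.

*Depth.* Let $U$ be the circuit without coins. Conjugate each Pauli operation, including any endpoint correction, back to the input. It then acts within distance $2d$ of its qubit. Merge overlapping neighbourhoods into disjoint intervals of at most $k(4d+1)$ qubits.

Each coin affects only one interval, and the coefficients in $\psi_v$ factorize over coins. So $U^\dagger\psi_v$ is a product of vectors on these intervals, with $|0\rangle$ elsewhere. Any state of $r$ adjacent qubits can be prepared at depth $2^{O(r)}$. Hence $Q_v\in\mathcal P_{\rm unit}(2^{O(kd)})$.

*Fidelity.* Let $e_0,e_1$ be vectors whose Gram matrix has eigenvalues $a,a'$. Then $2\|v_1(0)e_0+v_1(1)e_1\|^2$ is distributed as $a\xi+a'(2-\xi)$. Concavity of the square root gives
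$$
\mathbb E\,\sqrt2\,\|v_1(0)e_0+v_1(1)e_1\|\ge\sqrt{8/9}\,\big(\|e_0\|^2+\|e_1\|^2\big)^{1/2}.
$$
Apply this to one index at a time of the vector $(\sqrt{\Pr(\mathbf s)}\,\psi^{(\mathbf s)}(x))_{\mathbf s}$. We get $\mathbb E|\psi_v(x)|\ge(8/9)^{k/2}\sqrt{P(x)}$, and therefore
$$
\mathbb E\big[\|\psi_v\|\,B(P,Q_v)\big]\ge(8/9)^{k/2}.
$$
Since $\mathbb E\|\psi_v\|\le1$, some $v$ has $F(P,Q_v)\ge(8/9)^k$.

*Total variation.* For $k=1$, let $\mathbf n$ be the Bloch vector of $v_1$. There are unit vectors $\mathbf r_x\in\mathbb R^3$ with $|\psi_v(x)|^2=P(x)(1+\mathbf r_x\cdot\mathbf n)$. Put $\bar{\mathbf r}=\sum_xP(x)\mathbf r_x$, so that $\|\psi_v\|^2=1+\bar{\mathbf r}\cdot\mathbf n$. Then
$$
\mathbb E\big[\|\psi_v\|^2\,\mathrm{TV}(P,Q_v)\big]=\tfrac12\sum_xP(x)\,\mathbb E|(\mathbf r_x-\bar{\mathbf r})\cdot\mathbf n|=\tfrac14\sum_xP(x)|\mathbf r_x-\bar{\mathbf r}|\le\tfrac14\sqrt{1-|\bar{\mathbf r}|^2}.
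$$
So some $v$ has $\mathrm{TV}(P,Q_v)\le1/4$. ∎

### 2. Proof of part (b) for one coin

Expectations over $x_t\in\Omega$ and $b\in\{0,1\}^2$ now refer to the uniform measure. Fix positive integers $\chi$ and $\ell$. Call a function $f_m$ *admissible* if
$$
f_m(\mathbf x,b)=\beta(b)A_m(x_m)\cdots A_1(x_1)\alpha
$$
for $\chi\times\chi$ matrices $A_t(x_t)$, a column vector $\alpha$ and row vectors $\beta(b)$ that satisfy:

- **(A1)** $\|\alpha\|\le1$, $\mathbb E A_t^\dagger A_t\le\mathbb I$ and $\mathbb E\beta^\dagger\beta\le\mathbb I$.
- **(A2)** For each product $A$ of $\ell$ consecutive factors $A_t$, the matrix $\mathbb E[A\otimes\bar A]$ has rank at most one.

If $\psi$ has depth $D$, then $f_m=2^{N/2}\psi(\mathbf x,b)$ is admissible with $\chi=4^D$ and $\ell=D$. To see this, embed the spaces of Lemma 6 isometrically in $\mathbb C^\chi$, extend the maps by zero, and rescale them.

For this $f_m$ and $Q=|\psi|^2$, the quantity $\mathbb E\,\Theta(p_m,|f_m|^2)$ is $B(P_m,Q)$ or $1-\mathrm{TV}(P_m,Q)$. The case $k=1$ thus follows from the next statement.

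**Proposition 9.** *For fixed $\chi$ and $\ell$, every sequence of admissible functions satisfies $\limsup_m\mathbb E\,\Theta(p_m,|f_m|^2)\le c_\Theta$.*

*Proof.* Pass to a subsequence along which the upper limit is a limit.

**Step 1: an idempotent limit.** For $t<t'$, let $\mu_{t,t'}$ be the law of
$$
\big(A_{t'}(x_{t'})\cdots A_{t+1}(x_{t+1}),\ g(x_{t'})\cdots g(x_{t+1})\big)
$$
on the multiplicative semigroup $M_\chi(\mathbb C)\times G$. By (A1), all these laws lie in the set of probability measures with $\mathbb E\,\mathrm{Tr}A^\dagger A\le\chi$. This set is tight and closed, hence compact and metrizable in the weak topology. Convolution is weakly continuous.

For each $n$, partition this set into finitely many parts of diameter below $1/n$. Colour each pair $t<t'$ of multiples of $n$ in $[0,m]$ by the part containing $\mu_{t,t'}$. For large $m$, Ramsey's theorem gives a monochromatic triangle.

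Along a subsequence we therefore obtain $t_1<t_2<t_3$, with $t_3-t_1\to\infty$, such that $\mu_{t_1,t_2}$, $\mu_{t_2,t_3}$ and $\mu_{t_1,t_3}$ have a common limit $\mu$. Since $\mu_{t_1,t_3}=\mu_{t_2,t_3}*\mu_{t_1,t_2}$, we have $\mu=\mu*\mu$.

The elements $g(x)$ include the identity. They generate a dense subgroup of $G$, because $e^{iX}$ and $e^{iZ}$ generate dense subgroups of two circles that together generate $SU(2)$. So the $G$-marginal of $\mu$ is Haar measure.

By compactness we may also assume the following.

- The laws $\mu_{t_1+\ell,t_3}$ converge to a law $\lambda$.
- For each $\mathbf w\in\Omega^\ell$, the matrices $A_{t_1+\ell}(w_\ell)\cdots A_{t_1+1}(w_1)$ converge to a matrix $C_{\mathbf w}$.
- The law of the left data $\big(A_{t_1}\cdots A_1\alpha,\ g(x_{t_1})\cdots g(x_1)\big)$ converges.
- The law of the right data $\big(\beta A_m\cdots A_{t_3+1},\ g(x_m)\cdots g(x_{t_3+1}),\ b\big)$ converges.

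Write $g_{\mathbf w}=g(w_\ell)\cdots g(w_1)$, and let $\kappa$ be the law of $(C_{\mathbf w},g_{\mathbf w})$ for uniform $\mathbf w$. Taking limits and using (A2),
$$
\mu=\lambda*\kappa,\qquad \operatorname{rank}\,\mathbb E\big[C_{\mathbf w}\otimes\overline{C_{\mathbf w}}\big]\le1. \tag{B1}
$$

The pair $(f_m,p_m)$ converges in law to
$$
f=\beta_RA\alpha_L,\qquad p=p(g_R\,g\,g_L,b),
$$
where $(\alpha_L,g_L)$, $(A,g)\sim\mu$ and $(\beta_R,g_R,b)$ are independent. Since $\mathbb E|f_m|^2\le1$, Fatou's lemma gives $\mathbb E|f|^2\le1$. The variables $\Theta(p_m,|f_m|^2)\le\sqrt2|f_m|$ are bounded in $L^2$, so their expectations converge to $\mathbb E\,\Theta(p,|f|^2)$. It remains to bound this number.

**Step 2: a compact group.** Apply the theorem on idempotent measures to $\mu$. Its idempotent has the form $e=(E,1)$ with $E^2=E$. If $E=0$, then $f=0$ almost surely and we are done.

Otherwise, let $\mathcal V$ be the range of $E$. The two components of $h\in H$ define a representation $\pi$ of $H$ on $\mathcal V$ and a homomorphism $\varphi:H\to G$. The pair $(\pi,\varphi)$ is injective, so $H$ is a compact Lie group. The image $\varphi(H)$ is compact and equals the projection of $\Sigma$ to $G$, which is dense. Thus $\varphi$ is onto. Give $\mathcal V$ an inner product for which $\pi$ is unitary.

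Fix $(A_0,g_0)\in\operatorname{supp}\lambda$ and $h_0\in H$ with $\varphi(h_0)=g_0^{-1}$. By (B1), $(A_0,g_0)(C_{\mathbf w},g_{\mathbf w})\in\Sigma$ for every $\mathbf w$. Hence
$$
h_{\mathbf w}:=h_0\,e\,(A_0,g_0)(C_{\mathbf w},g_{\mathbf w})\,e\in H,\qquad\varphi(h_{\mathbf w})=g_{\mathbf w}.
$$
The matrix $\pi(h_{\mathbf w})$ arises from $C_{\mathbf w}$ by multiplication with fixed matrices on both sides. By (B1), the map
$$
T(O)=\mathbb E_{\mathbf w}\,\pi(h_{\mathbf w})\,O\,\pi(h_{\mathbf w})^{\dagger}
$$
has rank at most one. It fixes $\mathbb I$ and preserves the trace. Therefore
$$
T(O)=0\quad\text{whenever }\mathrm{Tr}\,O=0. \tag{B2}
$$

**Step 3: lifting the two wires.** Choose an $\mathrm{Ad}(H)$-invariant inner product on the Lie algebra of $H$. The orthogonal complement of $\ker d\varphi$ is an $\mathrm{Ad}(H)$-invariant ideal, and $d\varphi$ maps it isomorphically onto $\mathfrak g=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$.

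Since $SU(2)^2$ is simply connected, the inverse map integrates to a homomorphism $\sigma:SU(2)^2\to H$ with $\varphi\circ\sigma=\mathrm{id}$. Put $J=d(\pi\circ\sigma)$. Invariance of the complement gives
$$
\pi(h)J(a)\pi(h)^\dagger=J(\mathrm{Ad}_{\varphi(h)}a)\qquad(h\in H,\ a\in\mathfrak g). \tag{B3}
$$

**Step 4: both wires have spin $0$, or both have spin $1/2$.** Let $\mathcal W$ be the span of $\mathbb I$ and the products $J(a)J(a')$ with $a,a'\in\mathfrak g$. By (B3), conjugation by $\pi(h)$ preserves $\mathcal W$, and its action there depends only on $\varphi(h)$. This defines a representation $\tau$ of $G$ on $\mathcal W$, unitary for the Hilbert–Schmidt product. On $\mathcal W$ we have
$$
T=(\Pi M)^\ell,\qquad \Pi=\mathbb E_y\,\tau(K_y),\qquad M=\mathbb E_z\,\tau(W_z).
$$
The centre of $SU(2)^2$ acts trivially on $\mathcal W$, and the $K_y$ form a group modulo this centre. So $\Pi$ is the orthogonal projection onto their common fixed space.

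Five of the eight elements $W_z$ are the identity. Thus, if $\Pi O=O$,
$$
\|\Pi MO\|\ge\big(\tfrac58-\tfrac38\big)\|O\|.
$$
Iterating gives $\|T(O)\|\ge4^{-\ell}\|O\|$. Apply this and (B2) to the traceless part of $O$. It follows that every element of $\mathcal W$ fixed by $\Pi$ is a scalar.

The operator $J(iZ,0)^2$ is fixed by $\Pi$, since conjugation by a Pauli operator changes at most the sign of $Z$. It is therefore a scalar. Applying (B3) with $\varphi(h)=S$ shows that $J(0,iZ)^2$ is the same scalar.

In the spin-$j$ representation, $iZ$ has eigenvalues $i\cdot\{2j,2j-2,\dots,-2j\}$. Their squares coincide only for $j=0$ and $j=1/2$, and the common value distinguishes these two cases. So either $\pi\circ\sigma$ is trivial, or its restriction to each factor $SU(2)$ is a direct sum of defining representations.

**Step 5: both alternatives lose.** Sample $(A,g)$ from $\mu_1*\omega*\mu_2$. We may replace the Haar factor $h$ by $\sigma(u)h$, where $u=(u_1,u_2)$ is an independent Haar element of $SU(2)^2$. Then
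$$
f=\beta'\,\pi(\sigma(u))\,\alpha',\qquad p=p(\gamma u\gamma',b),
$$
where $\mathcal Z=(\alpha',\beta',\gamma,\gamma',b)$ is independent of $u$.

Condition on $\mathcal Z$. The state $\gamma u\gamma'|00\rangle$ is a product state. Its first factor is uniformly random and depends on only one of $u_1,u_2$, namely the one that $\gamma$ routes to the first position. Call that one $u'$ and the other $u''$. Thus $p$ is a function of $u'$ and has the law of $\xi$.

If $\pi\circ\sigma$ is trivial, then $f$ is determined by $\mathcal Z$, so $p$ and $f$ are independent. Jensen's inequality gives
$$
\mathbb E\,\Theta(p,|f|^2)\le\mathbb E\,\Theta(\xi,\mathbb E|f|^2)\le c_\Theta.
$$

In the other case, condition on $u'$ as well. Now $p$ is constant, while $f$ is linear in the entries of $u''$. So $f$ is a real-linear function on the unit sphere $SU(2)\subset\mathbb R^4$. Put $q=\mathbb E[\,|f|^2\mid\mathcal Z,u'\,]$ and take $\xi$ independent of $(p,q)$. Lemma 7 and Jensen's inequality give
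$$
\mathbb E\,\Theta(p,|f|^2)\le\mathbb E\,\Theta(p,q\xi)\le\mathbb E\,\Theta(\mathbb Ep,\ \xi\,\mathbb Eq)\le c_\Theta,
$$
since $\mathbb Ep=1$ and $\mathbb Eq\le1$. ∎

### 3. Proof of part (b) for $k$ coins

Consider a sequence of depth-$D$ states $\psi$ whose distributions $Q$ satisfy $F(P_m^{(k)},Q)\ge\eta>0$. If there is no such sequence, the claim is immediate. By Cauchy–Schwarz, $Q$ gives probability at least $\eta$ to the event that all gap bits vanish.

Each gap contains $r=\lfloor m/(8D)\rfloor$ intervals of $4D$ qubits at mutual distances greater than $4D$. Their outcomes are independent. So one of them, $I$, is all zero with probability at least $\eta^{1/r}$.

Let $L$ and $R$ be the two sides of $I$. Purity of $\psi$ and Lemma 6(i) give, in operator norm,
$$
\eta^{1/r}\le\|\rho_I\|=\|\rho_L\otimes\rho_R\|\le\|\rho_L\|.
$$
Thus the largest Schmidt coefficient at the cut just left of $I$ tends to one.

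Let $e_j$ be the corresponding right Schmidt vector for gap $j$, and let $\Pi_j=\mathbb I\otimes|e_j\rangle\langle e_j|$. The vector $\psi'=\Pi_{k-1}\cdots\Pi_1\psi$ satisfies $\|\psi-\psi'\|\le\sum_j\|\psi-\Pi_j\psi\|\to0$. If $y_1,\dots,y_k$ are the strings between successive cuts, then
$$
\psi'(y_1,\dots,y_k)=\prod_{j=1}^k\langle e_j|A(y_j)|e_{j-1}\rangle,\qquad e_0=\psi,\quad e_k=1.
$$

Set the gap bits to zero and absorb their matrices, which are contractions, into the boundary vectors. After multiplication by $2^{(7m+2)/2}$, factor $j$ is an admissible function $f_m^{(j)}$. Therefore
$$
B(P_m^{(k)},Q)\le\prod_{j=1}^k\mathbb E\big[\sqrt{p_m}\,|f_m^{(j)}|\big]+\|\psi-\psi'\|.
$$
By Proposition 9, the upper limit of the right side is at most $(8/9)^{k/2}$. ∎

## Appendix C: Proof of Theorem 3

### 1. Support

Suppose that a depth-$D$ state $\psi$ has the support of $\widetilde P_n$. Let $O_1=|+\rangle\langle0|$ act on the first cell and $O_n=|-\rangle\langle0|$ on the last. Here $0,+,-$ denote the encoded symbols.

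The symbols of every supported string sum to zero, so $\langle O_1\rangle=0$. On the other hand,
$$
\langle O_1O_n\rangle=\sum_y\overline{\psi(+,y,-)}\,\psi(0,y,0).
$$
The first nonzero symbol of $y$ would have to be $-$ in one factor and $+$ in the other. Only $y=0\cdots0$ contributes, and its contribution is nonzero. So the end cells are not in a product state. They are separated by $N-6$ qubits, and Lemma 6(i) gives $4D>N-6$. This proves (a).

### 2. Lower bound at error $\varepsilon$

Let $\psi$ have depth $D$ and distribution $Q$. Put $\ell=2D$ and $w=2\ell+16$. A *window* consists of a left flank of $w$ cells, a middle of $\ell$ cells and a right flank of $w$ cells, and it avoids cells $1$ and $n$. Call its content *good* if every cell encodes a symbol, the nonzero symbols alternate, and both flanks contain a nonzero symbol.

Fix a window. Let $\psi'$ be the projection of $\psi$ onto good contents, and put $\zeta=\|\psi-\psi'\|^2$. Then $\rho=|\psi\rangle\langle\psi|$ and $\rho'=|\psi'\rangle\langle\psi'|$ satisfy $\|\rho-\rho'\|_1\le2\sqrt\zeta$.

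Let $L$ and $R$ be all qubits to the left and to the right of the middle. Let $\Lambda_\pm$ project onto validly encoded left flanks whose last nonzero symbol is $\pm$. In a good window, this sign is determined by the middle together with the right flank. It is determined by the middle alone unless the middle is all zero. Hence
$$
\Lambda_+\rho'_L\Lambda_-=0,\qquad\Lambda_+\rho'_{LR}\Lambda_-=|\phi_+\rangle\langle\phi_-|,\qquad\phi_\pm:=\Lambda_\pm\langle0\cdots0|_{\rm middle}\,\psi'.
$$
By Lemma 6(i), $\rho_{LR}=\rho_L\otimes\rho_R$. So $\|\Lambda_+\rho_{LR}\Lambda_-\|_1=\|\Lambda_+\rho_L\Lambda_-\|_1\le2\sqrt\zeta$, and
$$
\|\phi_+\|\,\|\phi_-\|\le4\sqrt\zeta. \tag{C1}
$$

The numbers $\zeta$ and $\|\phi_\pm\|^2$ are $Q$-probabilities of events in the window. Under $\widetilde P_n$, the first event has probability at most $2^{1-w}$. The other two have probability $2^{-\ell-1}(1-2^{-w})^2\ge2^{-\ell-2}$.

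Suppose the two window marginals were within total variation distance $\delta=2^{-2\ell-15}$. Then the left side of (C1) would be at least $2^{-\ell-3}$ and the right side at most $2^{-\ell-5}$, a contradiction. So their fidelity is at most $1-\delta^2$.

Windows separated by $\ell$ cells are independent under both distributions. Consequently,
$$
F(\widetilde P_n,Q)\le\exp\!\Big(-2^{-8D-30}\Big\lfloor\frac{n-2}{12D+32}\Big\rfloor\Big).
$$
If $\mathrm{TV}(\widetilde P_n,Q)\le\varepsilon\le1/2$, then $F\ge(1-\varepsilon)^2\ge e^{-4\varepsilon}$. Either the floor vanishes and $D=\Omega(N)$, or $N\le2^{O(D)}\varepsilon$ and $D=\Omega(\log(N/\varepsilon))$.

### 3. Upper bound at error $\varepsilon$

Apply Hadamard gates to the first $n-1$ work qubits and write the symbols $x_i$ as in Sec. III B. It remains to clear the work qubits. We use a classical reversible circuit, so it suffices to follow each value of $\mathbf s$.

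Divide the chain into blocks of between $r$ and $2r$ cells. In every block $a,\dots,b$, perform three sweeps, with additions modulo two.

1. For $i=a,\dots,b-1$, add $s_{i+1}\oplus[x_{i+1}\ne0]$ to work qubit $i$. This clears it.
2. For $i=a,\dots,b$, add $c_i=[x_i=+]\oplus[x_i=0]\,c_{i-1}$ to work qubit $i$, where $c_{a-1}=0$.
3. Undo the second sweep for $i=b-1,\dots,a$.

Each operation involves at most two adjacent cells, and the blocks run in parallel. The depth is therefore $O(r)$.

In each block, only the last work qubit can remain nonzero. It holds $s_b\oplus c_b$, which vanishes unless every symbol of the block is zero and $s_b=1$. This has probability at most $2^{-r}$ per block. It never happens in the first block, because $s_0=0$.

The total variation error is thus at most $n2^{-r}$, and it is zero for $r=n$. Taking $r=\min\{n,\lceil\log_2(n/\varepsilon)\rceil\}$ completes the proof of (b). ∎
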